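\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\1}{\mathbf{1}}

\title{Support Turnover of Sparse Coefficient Diffusions and Its Cost in Noisy High-Frequency Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how fast the support of a sparse coefficient diffusion can move, and what it costs not to know where it is.
High-dimensional high-frequency regression models assume that the coefficient is an It\^o process with $\sum_j|\beta_j(t)|^\delta\le s$ at each time, where $\delta\in[0,1)$.
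We show that these models contain a hidden constraint: the expected total mass entering the support is $O(s)$, however finely time is divided.
To use this constraint, we propose a one-pass estimator that balances the covariates online and carries an active set from block to block.
With $p$ covariates and effective sample size $N$, where $N\asymp n^{1/2}$ for $n$ noisy observations, its error for one integrated coefficient is of order $N^{-1/2}+s\{\log(pN)/N\}^{(2-\delta)/(3-\delta)}$ over an explicit range of $s$ and $p$.
We prove a matching lower bound.
In particular, under exact sparsity and for polynomially large $p$, the fixed-dimensional rate $n^{-1/4}$ is attainable if and only if $s=O(n^{1/12}(\log p)^{-2/3})$.
The whole coefficient path can also be estimated with no $\log p$ factor.
Both conclusions fail for H\"older-$1/2$ coefficients, even when only two of them are nonzero at a time.
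\end{abstract}

\noindent\textbf{Keywords:} diffusion process, integrated beta, local time, microstructure noise, online balancing, sparsity.

\section{Introduction}

High-frequency data make it possible to estimate regression coefficients that change continuously in time.
The usual target is the integrated coefficient $I\beta=\int_0^1\beta(t)dt$.
For a fixed number of covariates, Mykland and Zhang (2009) and A\"it-Sahalia et al.\ (2020) estimated it at the rate $n^{-1/2}$ from $n$ observations.
Under microstructure noise, the benchmark becomes $n^{-1/4}$ (Gloter and Jacod, 2001; Oh et al., 2026).

For a large number $p$ of covariates, Kim et al.\ (2026) and Shin and Kim (2025) modeled $\beta$ as an It\^o diffusion satisfying $\sup_t\sum_j|\beta_j(t)|^\delta\le s$ for some $\delta\in[0,1)$.
Shin and Kim (2024) added microstructure noise and a factor structure, and proposed the FATEN-LASSO estimator.
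For its debiased integrated coefficient, they proved the max norm bound
\begin{equation}\label{SK}
C\big(s^{2-\delta}\tau^{2-\delta}+s\,s_\omega\tau^{2-q}\big),\qquad \tau=n^{-1/8}(\log p)^2+p^{-1/2}\sqrt{\log p},
\end{equation}
where $(s_\omega,q)$ measures the sparsity of the inverse idiosyncratic volatility matrix.
These methods solve a new sparse regression in every local window.

The sparsity condition above is imposed at each time separately, so the support of $\beta(t)$ may move.
Other studies either fix one support for the whole period (Klopp and Pensky, 2015; Kolokolov and Yu, 2026) or localize in time (Bodelet et al., 2026; Zhu, 2026).
At a fixed time, the lower bound of Zhu (2026) shows that a factor of $\log p$ is unavoidable in support screening.
One might expect to pay this price again in every window, since a diffusion can move a coordinate from zero to the detection level and back within one window.
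However, a diffusion cannot be \emph{made} to return to zero that quickly.
This suggests a question that, to our knowledge, has not been asked: how fast can the support of a sparse diffusion move, and what does its movement cost the statistician?

In this paper, we answer both parts.
First, Tanaka's formula shows that the expected $\ell_1$ mass entering the support over $[0,1]$ is $O(s)$ along every partition.
For a H\"older-$1/2$ path and $B$ subintervals, it can be of order $s\sqrt B$.
Second, we construct an estimator that exploits this bound.
Write $N$ for the effective sample size and $L=\log(pN)$.
We show that the unknown moving support adds exactly
\[
s\,(L/N)^{(2-\delta)/(3-\delta)}
\]
to the minimax rate $N^{-1/2}$ for one integrated coefficient, over an explicit range of $s$ and $p$.
The exponent exceeds $1/2$ for every $\delta<1$.
Thus, below a sharp polynomial threshold for $s$, the support costs nothing in rate.
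By comparison, \eqref{SK} is polynomially slower than $n^{-1/4}$ whenever $\delta>0$.
Third, under exact sparsity, we estimate the path of $\beta$ with time-integrated $\ell_1$ error $O(sN^{-1/4})$, which is free of $p$.
Finally, we show that no estimator attains either dimension-free rate over H\"older-$1/2$ paths.
Hence these results cannot be derived from a modulus of continuity for $\beta$.

Several tools come from earlier work.
We smooth the noise by pre-averaging (Jacod et al., 2009).
Weights that approximately balance the covariates go back to Zhang and Zhang (2014), Javanmard and Montanari (2014), and Athey et al.\ (2018), and Deshpande et al.\ (2023) chose such weights sequentially.
Our rule for the weights adapts the hyperbolic cosine strategy of Spencer (1977); see also Bansal and Spencer (2020).
Our lower bound is a time-varying version of the construction of Cai and Guo (2017), who found the rate $n^{-1/2}+s\log p/n$ for inference on a constant coefficient.
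The new ingredients are the turnover bound and its use in tracking the support at a precision finer than the spot estimation error.

Section \ref{sec-model} describes the model.
Section \ref{sec-main} gives the turnover bound, the estimator, and the upper and lower bounds.
Section \ref{sec-conc} concludes, and the Appendix contains all proofs.

\section{The model setup}\label{sec-model}

We begin with notation.
For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm, and for a matrix, $\|\cdot\|_2$ is the spectral norm.
The $i$th unit vector is $\mathbf e_i$, and $0^0=0$.
We fix $\delta\in[0,1)$ and $C_0\ge2$.
The positive constants $c$ and $C$, and the meaning of ``large $N$,'' depend only on $\delta$, $C_0$, and the tuning constants below.

On a filtered space $(\mathcal F_t)_{0\le t\le1}$, the dependent process $Y$ and the $p$-dimensional covariate process $X$ satisfy
\begin{equation}\label{model}
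\begin{aligned}
dY(t)&=\beta^\top(t)dX^c(t)+\nu_z(t)dW_z(t)+dY^J(t),\\
dX(t)&=dX^c(t)+dX^J(t),\qquad dX^c(t)=\mu(t)dt+\sigma(t)dW(t),\\
d\beta(t)&=\mu_\beta(t)dt+\nu_\beta(t)dW_\beta(t).
\end{aligned}
\end{equation}
Here $(W,W_z,W_\beta)$ is a standard Brownian motion of any finite dimension, and the drifts and volatilities are predictable.
The jump part $(Y^J,X^J)$ is adapted and piecewise constant, with arbitrary jump sizes.
We write $\sigma_j$ for the $j$th row of $\sigma$, $\Sigma=\sigma\sigma^\top$, and $\Sigma_\beta=\nu_\beta\nu_\beta^\top$.

We observe
\[
Y^o(l/n)=Y(l/n)+\epsilon^Y_l\quad\text{and}\quad X^o(l/n)=X(l/n)+\epsilon^X_l,\qquad l=0,\ldots,n.
\]
The vectors $\epsilon_l=(\epsilon^Y_l,\epsilon^X_l)$ are independent of each other and of $\mathcal F_1$.
Let $\omega\in[0,1]$ be a known bound on the noise level, and put
\[
\ell=\lceil1\vee\omega\sqrt n\rceil,\qquad N=\frac n{4\ell},\qquad L=\log(pN).
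\]
Thus $N\asymp n^{1/2}$ for a fixed $\omega>0$, and $N\asymp n$ without noise.
For simplicity, $N$ is taken to be an integer.

\begin{assumption}\label{A1}
For some $2\le s\le s_*\le s^2$, the following hold almost surely at all times.
\begin{itemize}
\item[(a)] $|\mu_j|$, $\|\sigma_j\|_2$, $|\nu_z|$, $\|\beta\|_2$, $\Sigma_{\beta,jj}$, $\|\Sigma^{-1}\|_2$, and the intensity of the jump times of the vector $(Y^J,X^J)$ are at most $C_0$.
\item[(b)] $\E\{\|\sigma_j(t)-\sigma_j(u)\|_2^2\mid\mathcal F_u\}\le C_0L(t-u)$ for $u<t$.
\item[(c)] $W_z$ remains a Brownian motion when the whole path of $X$ is added to $\mathcal F_0$.
\item[(d)] $\E\exp(v^\top\epsilon_l)\le\exp(\omega^2\|v\|_2^2/2)$ for all $v\in\mathbb R^{p+1}$.
\item[(e)] $\sum_j|\beta_j|^\delta\le s$, \ $\|\mu_\beta\|_1\le s$, \ and \ $\sum_{j,j'}|\Sigma_{\beta,jj'}|\le s_*$.
\end{itemize}
\end{assumption}

We denote by $\mathcal P$ the class of models that satisfy Assumption \ref{A1}.

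\begin{remark}\label{rem-ass}
Up to constants, the sparsity conditions of Shin and Kim (2024) imply (e) with $s_*=s^2$, and with $s_*=s$ when the coefficient shocks are uncorrelated.
We do not assume that $I\beta$ is sparse, that the nonzero coefficients are large, or that any volatility matrix or its inverse is sparse.
The largest eigenvalue of $\Sigma$ may be of order $p$, so any number of strong or weak factors is allowed.

In other respects, our conditions are stronger than theirs.
Condition (b) concerns $\sigma$ rather than $\Sigma$, (c) excludes feedback from the residual to the covariates, (d) concerns the whole noise vector, and (a) bounds the jump intensity jointly over the coordinates.
We also normalize $\|\beta\|_2\le C_0$.
If $\beta$ is only bounded entrywise, the upper bounds below apply to $Y/\sqrt s$, and so hold with an extra factor $\sqrt s$.
The volatility $\sigma$ may depend on both $W$ and $W_\beta$.
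\end{remark}

\section{High-frequency regression with a moving support}\label{sec-main}

\subsection{Support turnover}

For $u\le t$ and a level $a\ge0$, we define the turnover
\[
\mathcal T(u,t;a)=\sum_{j=1}^p|\beta_j(t)|\,\1\Big(\min_{u\le t'\le t}|\beta_j(t')|\le a\Big).
\]
It is the mass, at time $t$, of the coordinates that were small at some moment in $[u,t]$.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1}(a),(e) holds.
\begin{itemize}
\item[(a)] There is a nondecreasing process $\Lambda$, with $\Lambda(0)=0$ and $\E\Lambda(1)\le(C_0+2)s$, such that
\begin{equation}\label{turn}
\mathcal T(u,t;a)\le sa^{1-\delta}+\Lambda(t)-\Lambda(u)+\mathcal M(u,t;a).
\end{equation}
Here $t\mapsto\mathcal M(u,t;a)$ is a continuous martingale that starts from zero at $u$ and has quadratic variation at most $s_*(t-u)$.
In particular, for every deterministic partition $0=T_0<\cdots<T_B=1$,
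\[
\sum_{b=1}^B\E\mathcal T(T_{b-1},T_b;0)\le(C_0+2)s.
\]
\item[(b)] For all $a,x>0$,
\[
\E\#\Big\{j:\sup_t|\beta_j(t)|\ge a\Big\}\le\frac{Cs}a\quad\text{and}\quad\E\#\{j:|I\beta_j|>x\}\le Cs\,x^{-1/(2-\delta)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) shows that spot sparsity forces a weak form of sparsity on $I\beta$, with exponent $1/(2-\delta)<1$.
Both bounds in (b) have the right order for large $p$.
Indeed, let successive groups of $\lfloor sa^{-\delta}\rfloor$ new coordinates rise linearly to $a$ and return to zero, each group taking time $2a^{1-\delta}$.
Then about $s/a$ coordinates reach $a$, and each has integral $a^{2-\delta}$.
This example uses only drift, so the Brownian part of $\beta$ does not increase the order of the turnover.
\end{remark}

Theorem \ref{T1} suggests the scales of the statistical problem.
A coefficient of size $h$ that lives for a time $H$ cannot be found among $p$ candidates if $Nh^2H\ll L$.
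Sparsity allows such coefficients to have total mass $sh^{1-\delta}$, and the turnover bound allows this mass to be replaced about once per time $h^{1-\delta}$.
We therefore set
\begin{equation}\label{scales}
h=(L/N)^{1/(3-\delta)},\qquad H=h^{1-\delta},\qquad M=NH=L/h^2.
\end{equation}

\subsection{Estimation procedure}

\subsubsection*{Step 1: Smoothed variables and truncation}

Let $t_k=k/N$.
For an observed process $Z$ and $k=1,\ldots,N$, define
\[
\overline Z_k=\frac{\sqrt N}{\ell}\sum_{l=1}^{\ell}\Big\{Z\Big(t_{k-1}+\frac{2l+2\ell}n\Big)-Z\Big(t_{k-1}+\frac{2l}n\Big)\Big\},
\]
and define $\widetilde Z_k$ in the same way with $2l-1$ in place of $2l$.
These averages use the even and the odd ticks of $(t_{k-1},t_k]$, so their noises are independent.
Let $x_k$ and $\tilde x_k$ be $\overline{X^o_k}$ and $\widetilde{X^o_k}$ with each entry clipped to $[-C_x\sqrt L,C_x\sqrt L]$.
Let $y_k$ be $\overline{Y^o_k}$ clipped to $[-1/h,1/h]$.

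Split $\{1,\ldots,N\}$ into $B\le1/H$ consecutive blocks $\{k_{b-1}+1,\ldots,k_b\}$ with sizes between $M$ and $3M$, and put $T_b=t_{k_b}$.
Starting from the active set $A_1=\emptyset$, we run Steps 2 and 3 for $b=1,\ldots,B$.

\subsubsection*{Step 2: Online balancing}

Put $\lambda_j=c_\lambda(|A_b|+L)^{-1/2}$ for $j\in A_b$, and $\lambda_j=h$ for $j\notin A_b$.
Let $\psi(x)=\max\{-1,\min(x,1)\}$.
For each target $i=1,\ldots,p$, restart the imbalance vector at $S_{i,k_{b-1}}=0\in\mathbb R^p$.
For $k$ in block $b$, compute
\begin{equation}\label{weights}
v=\big(\lambda_j\sinh(\lambda_jS_{i,k-1,j})\big)_{j\le p},\qquad
w_{ik}=\kappa\,\psi\Big(\frac{v^\top\tilde x_k}{\|v\|_2+h\|v\|_1}\Big),
\end{equation}
with $w_{ik}=0$ if $v=0$, and update
\[
S_{ik}=S_{i,k-1}+\mathbf e_i-w_{ik}x_k.
\]
The weights keep the running average of $w_{ik}x_k$ close to $\mathbf e_i$, and they do so much more tightly on the active set.

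\subsubsection*{Step 3: Updating the active set}

Define the block estimator
\[
\check\beta_{bi}=\frac1{k_b-k_{b-1}}\sum_{k=k_{b-1}+1}^{k_b}w_{ik}y_k,
\]
and let $A_{b+1}=\{i:|\check\beta_{bi}|>C_Ah\}$.
If this set has more than $\lfloor1/h\rfloor$ elements, keep the $\lfloor1/h\rfloor$ with the largest $|\check\beta_{bi}|$.

\subsubsection*{Step 4: Integrated and instantaneous coefficient estimation}

The integrated coefficient estimator is
\[
\widehat{I\beta}_i=\frac1N\sum_{k=1}^Nw_{ik}y_k.
\]
When $\delta=0$ and $s$ is an integer, we also estimate the path.
Split each block $b$ into windows $\{k'+1,\ldots,k''\}$ with sizes between $\sqrt N$ and $3\sqrt N$.
In each window, average $w_{ik}y_k$ for every $i\in A_b$.
Keep the $s$ largest averages in absolute value, or all of them if $|A_b|\le s$, and set the other coordinates to zero.
This vector is $\hat\beta(t)$ for $t\in(t_{k'},t_{k''}]$.

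We call this procedure Turnover Adjusted Balancing (TAB).
It makes one pass through the data and takes $O(np+Np^2)$ operations.
It estimates neither factors, a noise covariance, nor an inverse volatility matrix, and $\widehat{I\beta}$ does not use $s$.

\subsection{Theoretical results}

Define
\[
r_N=N^{-1/2}+shH=N^{-1/2}+s\,(L/N)^{(2-\delta)/(3-\delta)}.
\]
Throughout, we assume $HL^3\le1$.
This lets $\log p$ grow like a power of $N$; for $\delta=0$, it reads $L\le N^{1/10}$.

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A1} holds and $s_*HL\le C_0$.
Choose, in this order, $C_x$ and $\kappa$ large, $c_\lambda$ small, and $C_A$ large, depending only on $C_0$ and $\delta$.
Then, for large $N$,
\[
\max_i\E|\widehat{I\beta}_i-I\beta_i|\le Cr_N\quad\text{and}\quad
\E\|\widehat{I\beta}-I\beta\|_\infty\le C\big(\sqrt{L/N}+shH\big).
\]
\end{theorem}

\begin{remark}
For a fixed noise level and $s^2HL\le C_0$, the two bounds are $Cn^{-1/4}$ and $Cn^{-1/4}\sqrt L$ for every $\delta\in[0,1)$.
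At $\delta=q=0$, the bound \eqref{SK} is of order $s(s+s_\omega)\{n^{-1/4}(\log p)^4+p^{-1}\log p\}$.
For $\delta>0$, it is no faster than $n^{-(2-\delta)/8}$.
The improvement remains after the factor $\sqrt s$ in Remark \ref{rem-ass} is included.
We note that \eqref{SK} holds with high probability, whereas our bounds are in expectation.
\end{remark}

The dimension also disappears from the error of the instantaneous coefficient estimator, once this error is integrated over time.

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T2}, let $\delta=0$ and $sL\le N^{1/4}$.
Then, for large $N$,
\[
\E\int_0^1\|\hat\beta(t)-\beta(t)\|_1dt\le CsN^{-1/4}.
\]
\end{theorem}

\begin{remark}
This is $s$ times the usual spot rate for a single covariate, that is, $sn^{-1/8}$ under noise.
Theorem 1 of Shin and Kim (2024) gives $s^2\{n^{-1/8}(\log p)^2+p^{-1/2}\sqrt{\log p}\}$, uniformly in time.
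Averaging over time removes the logarithm because the windows in which a new coordinate must be found quickly are rare.
\end{remark}

We now turn to lower bounds.
For comparison, let $\mathcal H$ be the class obtained from $\mathcal P$ by replacing the diffusion model and the sparsity conditions for $\beta$ with the following: $\beta$ is deterministic, has at most two nonzero entries at each time, and satisfies $\|\beta(t)-\beta(u)\|_1\le|t-u|^{1/2}$.

\begin{theorem}\label{T4}
Let $p\ge N^{3/2}$ and let $N$ be large. The infima below are over all estimators.
\begin{itemize}
\item[(a)] If $s\le1/H$, then $\displaystyle\inf_{\hat I}\sup_{\mathcal P}\E|\hat I-I\beta_1|\ge c\,r_N$.
\item[(b)] We have
\[
\inf_{\hat I}\sup_{\mathcal H}\E|\hat I-I\beta_1|\ge c\Big(\frac LN\Big)^{1/2},\qquad
\inf_{\hat\beta}\sup_{\mathcal H}\E\int_0^1\|\hat\beta(t)-\beta(t)\|_1dt\ge c\Big(\frac LN\Big)^{1/4}.
\]
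\end{itemize}
These bounds already hold over models with deterministic coefficients, Gaussian noise, no jumps, and at most one nonzero entry in $I\beta$.
\end{theorem}

\begin{corollary}\label{Cor}
Let $N\to\infty$ with $p\ge N^{3/2}$.
If $s_*HL\le C_0$, the minimax risk for $I\beta_1$ over $\mathcal P$ is of exact order $r_N$.
For any $s_*\in[s,s^2]$, this risk is $O(N^{-1/2})$ if and only if
\begin{equation}\label{thr}
s=O\big(N^{(1-\delta)/(6-2\delta)}L^{-(2-\delta)/(3-\delta)}\big).
\end{equation}
\end{corollary}

\begin{remark}
For $\delta=0$, the threshold \eqref{thr} is $n^{1/12}(\log p)^{-2/3}$ with noise and $n^{1/6}(\log p)^{-2/3}$ without noise.
When $s_*\asymp s$, the exact rate $r_N$ is established up to the square of the threshold, and its second term dominates above the threshold.
By Theorem \ref{T4}(b), the rate $N^{-1/2}$ is impossible over $\mathcal H$ already at sparsity two, although these paths are smoother than Brownian paths.
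\end{remark}

\section{Conclusion}\label{sec-conc}

A sparse It\^o process replaces its support no faster, in order of magnitude, than a sparse Lipschitz path.
We used this fact to estimate integrated and instantaneous coefficients at fixed-dimensional rates under microstructure noise and an arbitrary factor structure.
For one integrated coefficient, we found the exact sparsity level at which this stops being possible.

Several questions remain.
We have not determined the minimax rate when $s_*HL\to\infty$.
Theorem \ref{T3} covers only exact sparsity, and we do not claim that its dependence on $s$ is optimal.
The weights were designed for rates rather than constants, and we have not studied them numerically.
A version with an efficient limit distribution would be useful in practice.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"it-Sahalia, Y., Kalnina, I., and Xiu, D. (2020). High-frequency factor models and regressions. \emph{Journal of Econometrics}, 216, 86--105.
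\item Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society B}, 80, 597--623.
\item Bansal, N. and Spencer, J. H. (2020). On-line balancing of random inputs. \emph{Random Structures \& Algorithms}, 57, 879--891.
\item Bodelet, J., La Vecchia, D., Lederer, J., and Ch\'en, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{The Annals of Statistics}, 45, 615--646.
\item Deshpande, Y., Javanmard, A., and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{Journal of the American Statistical Association}, 118, 1126--1139.
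\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics}, 5, 225--242.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications}, 119, 2249--2276.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2869--2909.
\item Kim, D., Oh, M., and Shin, M. (2026). High-dimensional time-varying coefficient estimation in diffusion models. \emph{Econometric Reviews}. arXiv:2202.08419.
\item Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \emph{The Annals of Statistics}, 43, 1273--1299.
\item Kolokolov, A. and Yu, S. (2026). Realized regularized regressions. arXiv:2604.23023.
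\item Mykland, P. A. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. \emph{Econometrica}, 77, 1403--1445.
\item Oh, M., Kim, D., and Wang, Y. (2026). Robust realized integrated beta estimator with application to dynamic analysis of integrated beta. \emph{Journal of Econometrics}, 105810.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Shin, M. and Kim, D. (2024). Nonconvex high-dimensional time-varying coefficient estimation for noisy high-frequency observations with a factor structure. arXiv:2401.02694.
\item Shin, M. and Kim, D. (2025). Robust high-dimensional time-varying coefficient estimation. \emph{Econometric Theory}.
\item Spencer, J. (1977). Balancing games. \emph{Journal of Combinatorial Theory B}, 23, 68--74.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B}, 76, 217--242.
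\item Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
\end{list}}

\appendix
\section{Proofs}

We repeatedly use $\|\beta(t)\|_1\le C_0s$ and $v^\top\Sigma_\beta v\le s_*\|v\|_\infty^2$.
We also use that a continuous martingale starting from zero, with quadratic variation at most $V$, is sub-Gaussian with variance proxy $V$.

\subsection{Proof of Theorem \ref{T1}}

By Tanaka's formula (Revuz and Yor, 1999, Chapter VI),
\[
d|\beta_j|=\sgn(\beta_j)\,d\beta_j+d\Lambda_j,
\]
where the local time $\Lambda_j$ is nondecreasing and starts from zero.
Summing over $j$ and taking expectations gives $\E\sum_j\Lambda_j(1)\le\E\|\beta(1)\|_1+s\le(C_0+1)s$.
Put $\Lambda(t)=st+\sum_j\Lambda_j(t)$.

Let $\theta_j=\inf\{t'\ge u:|\beta_j(t')|\le a\}$.
On $\{\theta_j\le t\}$, continuity gives
\[
|\beta_j(\theta_j)|=|\beta_j(u)|\wedge a\le a^{1-\delta}|\beta_j(u)|^\delta.
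\]
Hence
\[
\mathcal T(u,t;a)\le sa^{1-\delta}+\sum_j\int_u^t\1(\theta_j<t')\,d|\beta_j|(t').
\]
The drift and local time parts of the last sum are at most $\Lambda(t)-\Lambda(u)$.
Its martingale part is $\int_u^tv^\top\nu_\beta dW_\beta$ for a predictable $v$ with $\|v\|_\infty\le1$.
This proves (a).

For (b), stop $|\beta_j|$ when it first reaches $[a,\infty)$. Then
\[
a\Pr\Big(\sup_t|\beta_j(t)|\ge a\Big)\le\E\Big\{|\beta_j(0)|+\int_0^1|\mu_{\beta,j}|dt+\Lambda_j(1)\Big\},
\]
and summing over $j$ gives the first bound.
If $\sup_t|\beta_j(t)|<a$ and $|I\beta_j|>x$, then $\int_0^1|\beta_j|^\delta dt>xa^{\delta-1}$.
At most $sa^{1-\delta}/x$ indices have this property.
Taking $a=x^{1/(2-\delta)}$ gives the second bound. $\blacksquare$

\subsection{Proof of Theorem \ref{T2}}

From \eqref{scales}, $HL^3\le1$, and $s_*HL\le C_0$, we have
\begin{equation}\label{arith}
h\le H\to0,\qquad sH\le C_0/L\to0,\qquad h^2H=L/N,\qquad Lh^2\le N^{-1/2}\le r_N\le Ch.
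\end{equation}
For the fourth relation, note that $N(Lh^2)^2=L^3h^2/H\le L^3H$.
Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noises up to time $t$, and write $\E_k=\E(\cdot\mid\mathcal G_{t_{k-1}})$.
Define the regression residual
\[
u_k=y_k-\beta^\top(t_k)x_k.
\]

\begin{proposition}\label{P1}
(One interval) Let $v$ be $\mathcal G_{t_{k-1}}$-measurable, and let $w$ be the weight defined from $v$ by the second formula in \eqref{weights}.
If $C_x$ and $\kappa$ are large, then, for large $N$,
\begin{align}
&\E_kx_{kj}^2\le C,\qquad \E_k(w\,v^\top x_k)\ge2\|v\|_2-Ch\|v\|_1,\label{P1a}\\
&|u_k|\le C/h,\qquad\E_ku_k^2\le C,\qquad|\E_k(wu_k)|\le Cr_N.\label{P1b}
\end{align}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P1}.}
We may assume $v\ne0$.
All probabilities are conditional on $\mathcal G_{t_{k-1}}$, integrals are over $(t_{k-1},t_k]$, and $\|Z\|_{(k)}=(\E_kZ^2)^{1/2}$.

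\emph{Preliminaries.}
Let $g$ be the average over $l\le\ell$ of the indicators of $(t_{k-1}+2l/n,\,t_{k-1}+(2l+2\ell)/n]$, and let $\tilde g$ be its odd-tick version.
Then $0\le g,\tilde g\le1$, and
\[
N\int g\tilde g\,dt=\frac1{4\ell^3}\sum_{l,l'=1}^\ell\big(2\ell-|2l-2l'+1|\big)=\frac{4\ell^2-1}{12\ell^2}\ge\frac14.
\]
Let $(\bar\epsilon^Y,\bar\epsilon)$ be the smoothed even-tick noises of $(Y,X)$, and let $\tilde\epsilon$ be the smoothed odd-tick noise of $X$.
These vectors are centered and sub-Gaussian, with variance proxy $2N\omega^2/\ell\le1/2$.
Put $U(t)=\sqrt N\int_{t_{k-1}}^tg\,dX^c$ and $z=\sqrt N\int g\nu_zdW_z$.
Without jumps and clipping, $x_k$ and $y_k$ would equal
\[
x^0=U(t_k)+\bar\epsilon\quad\text{and}\quad y^0=\int\beta^\top dU+z+\bar\epsilon^Y.
\]
The entries of $U(t)$ and $x^0$, and the variable $y^0/s$, have sub-Gaussian tails with bounded parameters.
In particular, $\E_k\|U(t)\|_\infty^2\le CL$.

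Let $J$ be the event of a jump in the interval, so that $\Pr(J)\le C_0/N$.
Since $C_x$ is large and $1/(sh)\ge L/C_0$, the tail bounds give
\begin{equation}\label{clip}
\|x_k-x^0\|_\infty\le2C_x\sqrt L\,\1_J+\chi,\qquad|y_k-y^0|\le2h^{-1}\1_J+\chi,\qquad\|\chi\|_{(k)}\le N^{-2},
\end{equation}
where $\chi=(\|x^0\|_\infty-C_x\sqrt L)_++(|y^0|-h^{-1})_+$.
The analogous bound holds for $\tilde x_k$.

Define the conditionally Gaussian vectors
\[
\xi=\sqrt N\sigma(t_{k-1})\int g\,dW\quad\text{and}\quad\tilde\xi=\sqrt N\sigma(t_{k-1})\int\tilde g\,dW.
\]
By Assumption \ref{A1}(a),(b) and \eqref{clip}, for every $j$,
\begin{equation}\label{gauss}
\|x_{kj}-\xi_j-\bar\epsilon_j\|_{(k)}+\|\tilde x_{kj}-\tilde\xi_j-\tilde\epsilon_j\|_{(k)}\le C\sqrt{L/N}=Ch\sqrt H.
\end{equation}
This gives $\E_kx_{kj}^2\le C$.
Let $\rho=\|v\|_2+h\|v\|_1$ and $w^0=\kappa\psi\{v^\top(\tilde\xi+\tilde\epsilon)/\rho\}$.
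Since $\psi$ is Lipschitz and $\rho\ge h\|v\|_1$,
\begin{equation}\label{ww}
\|w-w^0\|_{(k)}\le C\kappa\sqrt H.
\end{equation}

\emph{Proof of \eqref{P1a}.}
Let $q=\|\sigma^\top(t_{k-1})v\|_2$, so that $q\ge C_0^{-1/2}\|v\|_2$.
The variables $v^\top\xi$ and $v^\top\tilde\xi$ have variances at most $q^2$ and covariance at least $q^2/4$.
Chebyshev's inequality gives $\Pr(|v^\top\tilde\epsilon|<3\rho/4)\ge1/9$, and we also have $\Pr(|v^\top\tilde\xi|\le\rho/4)\ge c\rho/(\rho+q)$.
Gaussian integration by parts therefore yields
\[
\E_k(w^0v^\top\xi)\ge\frac{\kappa q^2}{4\rho}\Pr\big(|v^\top(\tilde\xi+\tilde\epsilon)|<\rho\big)\ge\frac{c'\kappa q^2}{q+h\|v\|_1}\ge c'\kappa(q-h\|v\|_1),
\]
where $c'$ depends only on $C_0$.
The even-tick noise is independent of $w$, so $\E_k(w\,v^\top\bar\epsilon)=0$.
With \eqref{gauss} and \eqref{ww}, we obtain
\[
\E_k(w\,v^\top x_k)\ge\kappa(c'-C\sqrt H)q-C\kappa h\|v\|_1.
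\]
Since $H\to0$, \eqref{P1a} follows for $\kappa\ge4\sqrt{C_0}/c'$.

\emph{Proof of \eqref{P1b}.}
Clipping gives $|u_k|\le h^{-1}+Cs\sqrt L\le C/h$.
The processes $U$ and $\beta$ have zero covariation, so integration by parts gives
\[
u_k=z+\{\bar\epsilon^Y-\beta^\top(t_k)\bar\epsilon\}-\int U^\top\mu_\beta dt-D+\varrho,
\]
where $D=\int U^\top\nu_\beta dW_\beta$ and $\varrho=(y_k-y^0)-\beta^\top(t_k)(x_k-x^0)$.

The first two terms have bounded second moments.
Their products with $w$ have mean zero, by Assumption \ref{A1}(c) and by the independence of the even-tick noise, respectively.
The third term has $\|\cdot\|_{(k)}$ norm at most $Cs\sqrt L/N\le CshH$.
By \eqref{clip}, $\E_k|\varrho|\le C/(hN)\le CN^{-1/2}$ and $\E_k\varrho^2\le C$.

Finally, $\E_kD^2\le Cs_*L/N\le C$.
Given $\mathcal F_{t_{k-1}}$ and all the noises, $w^0$ is a bounded function of the increments of $W$ over the interval.
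By martingale representation, it equals its conditional mean plus a stochastic integral with respect to $W$.
Such an integral is orthogonal to $D$, so $\E_k(w^0D)=0$.
Thus, by \eqref{ww},
\[
|\E_k(wD)|\le C\sqrt{s_*HL/N}\le CN^{-1/2}.\qquad\blacksquare
\]

\begin{proposition}\label{P2}
(Balance) If $c_\lambda$ is small, there is a constant $C_2$, not depending on $C_A$, such that, with probability at least $1-4N^{-3}$, we have $\lambda_j|S_{ikj}|\le C_2L$ for all $i$, $j$, and $k$ in all blocks.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P2}.}
Fix $i$ and a block $b$, and note that $A_b$ is $\mathcal G_{T_{b-1}}$-measurable.
Write $\lambda$ for the common value of $\lambda_j$ on $A_b$.
Since $|A_b|\le1/h$, \eqref{arith} gives $\lambda\ge h$ for large $N$.
For small $c_\lambda$, clipping ensures that $\lambda_j|S_{ikj}-S_{i,k-1,j}|\le1$.

Let $\Phi_k=\sum_j\cosh(\lambda_jS_{ikj})$.
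For $|x|\le1$, we have $\cosh(a+x)\le\cosh a+x\sinh a+x^2\cosh a$.
With $v$ as in \eqref{weights}, we also have $v_i\le\|v\|_2$ and $h\|v\|_1\le\sum_j\lambda_j^2\cosh(\lambda_jS_{i,k-1,j})$.
Hence \eqref{P1a} implies
\[
\E_k\Phi_k\le\Phi_{k-1}-\|v\|_2+C_1\sum_j\lambda_j^2\cosh(\lambda_jS_{i,k-1,j}),
\]
where $C_1\ge1$ does not depend on $c_\lambda$.
Since $\cosh\le1+|\sinh|$, the indices in $A_b$ contribute at most
\[
C_1\lambda^2|A_b|+C_1\lambda|A_b|^{1/2}\|v\|_2\le1+\|v\|_2
\]
when $c_\lambda\le1/C_1$.
Therefore $\E_k\Phi_k\le(1+C_1h^2)\Phi_{k-1}+1$.
A block has at most $3M=3L/h^2$ steps, so
\[
\E\Phi_k\le e^{3C_1L}(p+3N)\le4e^{(3C_1+1)L}.
\]
Markov's inequality and a union bound over the $e^L$ pairs $(i,k)$ complete the proof. $\blacksquare$

\medskip
Define the missed mass and the block average by
\[
R_b(t)=\sum_{j\notin A_b}|\beta_j(t)|\quad\text{and}\quad\bar\beta_b=\frac1{k_b-k_{b-1}}\sum_{k=k_{b-1}+1}^{k_b}\beta(t_k).
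\]

\begin{proposition}\label{P3}
(Error decomposition) There are martingale differences $\pi_{ik}$ with respect to $(\mathcal G_{t_k})$ that satisfy
\begin{equation}\label{mgf}
\E_k\pi_{ik}^2\le C\quad\text{and}\quad\E_ke^{\theta\pi_{ik}}\le e^{C\theta^2}\quad\text{for }|\theta|\le h,
\end{equation}
and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le CN^{-3}$, such that the following hold on $\mathcal E$.
For all $i$, $b$, and $k_{b-1}\le k'<k''\le k_b$,
\begin{align}
\Big|\sum_{k=k'+1}^{k''}\{w_{ik}y_k-\beta_i(t_k)-\pi_{ik}\}\Big|&\le CM\big\{r_N+h^2|A_b|+hR_b(t_{k'})+hR_b(t_{k''})\big\},\label{P3a}\\
\|\check\beta_b-\bar\beta_b\|_\infty&\le C_3h\{1+R_b(T_b)\},\label{P3b}
\end{align}
where $C_3$ does not depend on $C_A$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P3}.}
Since $w_{ik}x_k=\mathbf e_i-(S_{ik}-S_{i,k-1})$, summation by parts gives
\begin{equation}\label{sbp}
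\begin{aligned}
\sum_{k=k'+1}^{k''}\{w_{ik}y_k-\beta_i(t_k)\}
&=\sum_{k=k'+1}^{k''}\big[w_{ik}u_k+S_{i,k-1}^\top\{\beta(t_k)-\beta(t_{k-1})\}\big]\\
&\quad+S_{ik'}^\top\beta(t_{k'})-S_{ik''}^\top\beta(t_{k''}).
\end{aligned}
\end{equation}
Define
\[
\pi_{ik}=w_{ik}u_k-\E_k(w_{ik}u_k)+\1(\|S_{i,k-1}\|_\infty\le C_2Mh)\,S_{i,k-1}^\top\int_{t_{k-1}}^{t_k}\nu_\beta dW_\beta.
\]
The last term is conditionally sub-Gaussian, with variance proxy $C_2^2M^2h^2s_*/N=C_2^2s_*HL\le C$.
By \eqref{P1b}, the remaining part is bounded by $C/h$ and has bounded conditional variance.
The Cauchy--Schwarz inequality now gives \eqref{mgf}.

Let $\mathcal E$ be the event that the conclusion of Proposition \ref{P2} holds and that the sum of $\pi_{ik}$ over each block is at most $C'Mh$ in absolute value, for every $i$.
Since $Mh^2=L$, Chernoff's bound with $\theta=\pm h$ gives $\Pr(\mathcal E^c)\le CN^{-3}$ for a large constant $C'$.

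On $\mathcal E$, we have $\|S_{ik}\|_\infty\le C_2L/h=C_2Mh$.
Each bracket in \eqref{sbp} then differs from $\pi_{ik}$ by at most $Cr_N+C_2Mhs/N\le Cr_N$.
The entries of $S_{ik}$ in $A_b$ have Euclidean norm at most $CL(|A_b|+L)\le CM(h^2|A_b|+r_N)$, by \eqref{arith}.
Since $\|\beta\|_2\le C_0$,
\[
|S_{ik}^\top\beta(t_k)|\le CM\{r_N+h^2|A_b|+hR_b(t_k)\}.
\]
This proves \eqref{P3a}.
For a whole block, $S_{ik'}=0$, so the term $R_b(t_{k'})$ is absent.
Then \eqref{P3b} follows from $r_N\le Ch$ and $|A_b|\le1/h$. $\blacksquare$

\medskip
The next proposition is where the turnover bound enters.
Mass missed in one block makes the next selection less accurate, and we must show that these errors do not accumulate.

\begin{proposition}\label{P4}
(Support tracking) Let $C_A\ge2C_3+1$ and $\bar R_b=\sup_{T_{b-1}\le t\le T_b}\E R_b(t)$.
Then, for large $N$,
\[
\sum_{b=1}^B\big(\bar R_b+h\E|A_b|\big)\le Cs.
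\]
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{P4}.}
Let $D_b=\E\{\Lambda(T_b)-\Lambda(T_{b-1})\}$, so that $\sum_bD_b\le Cs$.
Define
\[
P_b=\{j:|\beta_j(T_{b-1})|>h\},\qquad V_b=\sum_{j\notin P_b}|\bar\beta_{bj}|,\qquad Q_b=R_b(T_b)+V_b.
\]
Then $|P_b|\le sh^{-\delta}=sH/h$ and $Q_b\le2C_0s$.
Moreover, $V_b$ is at most the average of $\mathcal T(T_{b-1},t_k;h)$ over the block.
Thus, by \eqref{turn},
\begin{equation}\label{EQ}
\E Q_b\le\bar R_b+sH+D_b.
\end{equation}

\emph{Size of the active set.}
We work on $\mathcal E$.
If $R_b(T_b)\le1$, then \eqref{P3b} shows that every $j\in A_{b+1}$ has $|\bar\beta_{bj}|>h$, so $|A_{b+1}|\le|P_b|+V_b/h$.
Otherwise, $|A_{b+1}|\le1/h\le R_b(T_b)/h$.
In both cases,
\begin{equation}\label{size}
h|A_{b+1}|\le sH+Q_b.
\end{equation}

\emph{Missed coordinates were recently small.}
Still on $\mathcal E$, let $j\notin A_{b+1}$.
Either $|\check\beta_{bj}|\le C_Ah$, or $A_{b+1}$ consists of $\lfloor1/h\rfloor$ indices $j'$ with $|\check\beta_{bj'}|\ge|\check\beta_{bj}|$.
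In the second case, since $sH\to0$, at least $1/(2h)$ of these indices lie outside $P_b$, and one of them has $|\bar\beta_{bj'}|\le2hV_b$.
In either case, \eqref{P3b} gives $|\bar\beta_{bj}|\le C_4h(1+Q_b)$ for a constant $C_4\ge1$.

A continuous function whose absolute value stays above a level has a constant sign, so its averages also exceed that level in absolute value.
Hence $\min_{T_{b-1}\le t\le T_b}|\beta_j(t)|\le C_4h(1+Q_b)$.
For an integer $m_0\ge2$ to be chosen, put $\hat m=\max(m_0,\lceil1+Q_b\rceil)$.
We have shown that, for $t\in[T_b,T_{b+1}]$,
\[
R_{b+1}(t)\le\mathcal T(T_{b-1},t;C_4h\hat m)+C_0s\,\1_{\mathcal E^c}.
\]
Write $\mathcal M_m=\mathcal M(T_{b-1},t;C_4hm)$.
The inequality \eqref{turn} holds simultaneously for all integers $m$, and $s(C_4hm)^{1-\delta}\le C_4sHm$.
Therefore
\begin{equation}\label{rec}
\E R_{b+1}(t)\le C_4sH(m_0+2+\E Q_b)+D_b+D_{b+1}+\E\mathcal M_{\hat m}+C/N.
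\end{equation}

\emph{The random level.}
The index $\hat m$ is not known at time $T_{b-1}$, so $\E\mathcal M_{\hat m}$ need not vanish.
However, $\hat m$ takes at most $CN$ values.
Let $\mathcal M^*$ be the maximum of $|\mathcal M_m|$ over these values, including $m_0$.
Each $\mathcal M_m$ is sub-Gaussian with variance proxy $6s_*H\le6C_0/L$, and $L\ge\log N$.
Thus $\E(\mathcal M^*-C_5)_+\le1/N$ for a constant $C_5\ge1$ that does not depend on $m_0$.
Since $\E\mathcal M_{m_0}=0$, Markov's inequality gives
\[
\E\mathcal M_{\hat m}=\E(\mathcal M_{\hat m}-\mathcal M_{m_0})\le2C_5\Pr(Q_b>m_0-1)+\frac2N\le\frac{\E Q_b}4+\frac2N
\]
for the choice $m_0=\lceil8C_5\rceil+1$.

For large $N$, we have $C_4sH\le1/4$ and $1/N\le sH$.
Then \eqref{EQ} and \eqref{rec} give
\[
\bar R_{b+1}\le\tfrac12\bar R_b+CsH+2D_b+D_{b+1}.
\]
Summing over $b$, with $\bar R_1\le C_0s$ and $B\le1/H$, yields $\sum_b\bar R_b\le Cs$.
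The bound on $\sum_bh\E|A_b|$ follows from \eqref{EQ} and \eqref{size}, together with $h|A_b|\le1$ on $\mathcal E^c$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
Sum \eqref{P3a} over whole blocks and divide by $N$.
Every summand on its left side, apart from the sub-Gaussian part of $\pi_{ik}$, is bounded by $C/h$.
Hence, by the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes $O(1/N)$ to the expectation below.
By Proposition \ref{P4},
\[
\E\max_i\Big|\widehat{I\beta}_i-\frac1N\sum_k\beta_i(t_k)-\frac1N\sum_k\pi_{ik}\Big|
\le CH\sum_b\big(r_N+h^2\E|A_b|+h\bar R_b\big)+\frac CN\le Cr_N.
\]
By \eqref{mgf}, $\E|N^{-1}\sum_k\pi_{ik}|\le CN^{-1/2}$.
Since $\sqrt{L/N}\le h$, the exponential bound in \eqref{mgf} with $\theta=\pm\sqrt{L/N}$ gives $\E\max_i|N^{-1}\sum_k\pi_{ik}|\le C\sqrt{L/N}$.
Finally,
\[
\frac1N\sum_k\beta_i(t_k)-I\beta_i=\sum_k\int_{t_{k-1}}^{t_k}(t-t_{k-1})\,d\beta_i(t).
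\]
The drift part is at most $s/N\le shH$, and the martingale part is sub-Gaussian with variance proxy $C_0/N^2$.
Both claims follow. $\blacksquare$

\subsection{Proof of Theorem \ref{T3}}

Suppose that a vector $\theta$ has at most $s$ nonzero entries and that $\hat\theta$ keeps the $s$ largest entries of $\theta+e$ in absolute value.
Let $\hat J$ be the set of retained indices, and let $J$ be a set of the same size containing the support of $\theta$.
Comparing the entries of $\theta+e$ on $J\setminus\hat J$ and $\hat J\setminus J$ gives $\sum_{j\in J\setminus\hat J}|\theta_j|\le\sum_{j\in J\triangle\hat J}|e_j|$.
Hence
\begin{equation}\label{top}
\|\hat\theta-\theta\|_1\le2\sum_{j\in J\cup\hat J}|e_j|.
\end{equation}

Fix a window $\{k'+1,\ldots,k''\}$ in block $b$ and a time $t\in(t_{k'},t_{k''}]$.
Let $F_i(t)$ be the average of $\pi_{ik}+\beta_i(t_k)-\beta_i(t)$ over the window.
By \eqref{mgf} and Assumption \ref{A1}(a),(e),
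\[
\E\{|F_i(t)|\mid\mathcal G_{T_{b-1}}\}\le CN^{-1/4}+3sN^{-1/2}\le CN^{-1/4}.
\]
Apply \eqref{top} to the coordinates in $A_b$.
On $\mathcal E$, \eqref{P3a} gives
\[
\|\hat\beta(t)-\beta(t)\|_1\le R_b(t)+2\sum_{i\in A_b}|F_i(t)|+\frac{CsM}{\sqrt N}\big\{r_N+h^2|A_b|+hR_b(t_{k'})+hR_b(t_{k''})\big\}.
\]
On $\mathcal E^c$, the error is at most $Cs/h\le CN^2$.
The set $A_b$ is $\mathcal G_{T_{b-1}}$-measurable, each block has length at most $3H$ in time, and $H=h$.
Integrating over $t$ and using Proposition \ref{P4}, we obtain
\[
\E\int_0^1\|\hat\beta(t)-\beta(t)\|_1dt\le Cs\Big(h+N^{-1/4}+\frac{Mr_N}{\sqrt N}\Big)=Cs\Big(2h+N^{-1/4}+\frac{sL}{\sqrt N}\Big).
\]
Since $sL\le N^{1/4}$, both $sL/\sqrt N$ and $h=(L/N)^{1/3}$ are at most $N^{-1/4}$. $\blacksquare$

\subsection{Proof of Theorem \ref{T4}}

All models in this proof have $X(0)=0$, $Y(0)=0$, $\mu=0$, no jumps, and centered Gaussian noise with covariance $\omega^2I$.
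Under the null model $P_0$, $(X,Y)$ is a standard Brownian motion, so $\beta=0$.

\emph{Alternatives.}
Let $c_1>0$ be a small constant.
In this proof, $K$, $B$, and $a$ are defined by
\begin{align*}
\text{(a)}\quad&K=\lfloor(s-1)h^{-\delta}\rfloor,&&B=\lceil1/H\rceil,&&a=c_1h;\\
\text{(b)}\quad&K=1,&&B=\lceil(N/L)^{1/2}\rceil,&&a=c_1(L/N)^{1/4}.
\end{align*}
In both cases,
\begin{equation}\label{par}
a^2/B\le c_1^2L/N,\qquad Ka^2B\le2c_1^2,\qquad KB\le2N^{2/3}.
\end{equation}
Take $KB$ disjoint groups in $\{2,\ldots,p\}$, each of size $\lfloor(p-1)/(KB)\rfloor\ge p/(2KB)$, and assign $K$ groups to each $b\in\{1,\ldots,B\}$.
Independently draw one index uniformly from each group.
Let $\varphi(x)=(2\pi)^{-1}\sin(2\pi x)\1(0\le x\le1)$.
If $j$ is drawn from a group assigned to $b$, put $\gamma_j(t)=a\varphi(Bt-b+1)$, and put $\gamma_j=0$ for the other $j\ge2$.

Write $f(t)=\|\gamma(t)\|_2^2$, so that $f\le2c_1^2\le1/4$, and define
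\begin{gather*}
X_j=W_j\ \ (j\ge2),\qquad dX_1=\sqrt{1-f}\,dW_1+\sum_{j\ge2}\gamma_jdW_j,\\
\beta_1=-\frac f{1-f},\qquad\beta_j=\frac{\gamma_j}{1-f}\ \ (j\ge2),\qquad\nu_z^2=1-\frac f{1-f}.
\end{gather*}
A direct calculation shows that $X_1$ and $Y$ have unit spot variances and zero spot covariance, and that each has spot covariance $\gamma_j$ with $X_j$ for $j\ge2$.

The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.
Also,
\[
\|\sigma_1(t)-\sigma_1(u)\|_2^2\le CKa^2\min(1,B|t-u|)^2\le Cc_1^2|t-u|.
\]
Thus Assumption \ref{A1}(a)--(d) holds for small $c_1$.
In case (a), $\nu_\beta=0$, $\sum_j|\beta_j|^\delta\le1+Kh^\delta\le s$, and $\|\mu_\beta\|_1\le CKaB\le Cc_1s\le s$.
So the model belongs to $\mathcal P$.
In case (b), $\|\beta(t)-\beta(u)\|_1\le Ca\min(1,B|t-u|)\le|t-u|^{1/2}$.
So the model belongs to $\mathcal H$.

Since $\varphi(1-x)=-\varphi(x)$, we have $I\beta_j=0$ for $j\ge2$.
For every draw,
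\begin{equation}\label{sep}
|I\beta_1|\ge\frac{Ka^2}{8\pi^2}\quad\text{and}\quad\int_0^1\|\beta(t)\|_1dt\ge\frac{Ka}{\pi^2}.
\end{equation}

\emph{The covariance of the observations.}
The observation at time zero is pure noise and can be discarded.
Starting from the known value zero, the $n$ increments of each observed coordinate have covariance $\Gamma=n^{-1}I+\omega^2\mathbf T$.
Here $\mathbf T$ is tridiagonal, with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$.
Put $\vartheta_m=(2m-1)\pi/(2n+1)$ for $m=1,\ldots,n$.
The matrix $\mathbf T$ has eigenvalues $4\sin^2(\vartheta_m/2)\ge cm^2/n^2$, and its unit eigenvectors have entries $2(2n+1)^{-1/2}\cos\{(l-1/2)\vartheta_m\}$.
Hence, for every $l$,
\begin{equation}\label{Gam}
(\Gamma^{-2})_{ll}\le2n\sum_{m=1}^n(1+c\omega^2m^2/n)^{-2}\le Cn\min(n,\sqrt n/\omega)\le CnN.
\end{equation}

Replace $(X_1^o,Y^o)$ by $(X_1^o\pm Y^o)/\sqrt2$, and multiply each vector of increments by $\Gamma^{-1/2}$.
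The difference coordinate is standard normal and independent of the others under every model, so we drop it.
The remaining vector has covariance $I$ under $P_0$.
Under an alternative, its covariance is $I+\mathbf A_\gamma$, where
\[
\mathbf A_\gamma=\begin{pmatrix}0&\mathbf G_\gamma\\\mathbf G_\gamma^\top&0\end{pmatrix},\qquad
\mathbf G_\gamma=\sqrt2\,(\mathbf G_2,\ldots,\mathbf G_p),\qquad
\mathbf G_j=\Gamma^{-1/2}\mathbf D_j\Gamma^{-1/2},
\]
and $\mathbf D_j$ is diagonal with entries $\int_{(l-1)/n}^{l/n}\gamma_jdt$.
Since $\|\Gamma^{-1}\|_2\le n$, we have $\|\mathbf G_\gamma\|_2^2\le2\sup_tf(t)\le1/2$.
By \eqref{par} and \eqref{Gam},
\[
\tr\mathbf G_j^2\le\sum_l(\mathbf D_j)_{ll}^2(\Gamma^{-2})_{ll}\le CN\int_0^1\gamma_j^2dt\le Cc_1^2L.
\]

\emph{The chi-square distance.}
Let $\gamma'$ be an independent draw.
A Gaussian integral shows that the $P_0$-expectation of the product of the two likelihood ratios is
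\[
\det(I-\mathbf A_\gamma\mathbf A_{\gamma'})^{-1/2}=\det(I-\mathbf G_\gamma\mathbf G_{\gamma'}^\top)^{-1}.
\]
We have $\mathbf G_\gamma\mathbf G_{\gamma'}^\top=2\sum_j\mathbf G_j^2$, where the sum is over the indices common to the two draws.
This matrix is positive semidefinite with norm at most $1/2$.
The last display is therefore at most
\[
\exp\{2\tr(\mathbf G_\gamma\mathbf G_{\gamma'}^\top)\}\le\exp(Cc_1^2LZ),
\]
where $Z$ is the number of common indices.
The variable $Z$ is binomial, with $KB$ trials and success probability at most $2KB/p$.
Let $\bar P$ be the mixture of the alternatives.
Since $(KB)^2\le4p^{8/9}$ and $L\le2\log p$,
\[
1+\chi^2(\bar P,P_0)\le\exp\Big\{\frac{2(KB)^2}p\,e^{Cc_1^2L}\Big\}\le\exp\big(8p^{-1/9+2Cc_1^2}\big)\to1
\]
for small $c_1$.

Thus the total variation distance between $\bar P$ and $P_0$ is eventually at most $1/2$.
If the target is zero under $P_0$ and has norm at least $d$ under every alternative, then testing whether an estimator has norm above $d/2$ shows that its maximal risk is at least $d/8$.
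By \eqref{sep}, this proves (b).
Since $K\ge sh^{-\delta}/4$ in case (a), it also gives the lower bound $cshH$ there.

For the term $N^{-1/2}$ in (a), take $\sigma=I$, $\beta=\theta\mathbf e_1$, and $\nu_z^2=1-\theta^2$, where $\theta=c_1N^{-1/2}$.
The whitened cross-covariance of $X_1^o$ and $Y^o$ is $\theta\Gamma^{-1}/n$.
The same determinant formula and \eqref{Gam} give $1+\chi^2\le\exp(C\theta^2N)\le2$ for small $c_1$.
The same test gives the lower bound $\theta/8$. $\blacksquare$

\subsection{Proof of Corollary \ref{Cor}}

The condition $s_*HL\le C_0$ implies $s\le1/H$ for large $N$, so the first claim follows from Theorems \ref{T2} and \ref{T4}(a).

We have $\sqrt N\,r_N=1+s\sqrt{HL}$, and \eqref{thr} is equivalent to $s^2HL=O(1)$.
If \eqref{thr} holds, then Theorem \ref{T2} applies after enlarging $C_0$, since $s_*\le s^2$, and the risk is $O(N^{-1/2})$.
Conversely, the models used for Theorem \ref{T4}(a) with $\min(s,1/H)$ in place of $s$ belong to $\mathcal P$.
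Hence $\sqrt N$ times the minimax risk is at least $c\min(s\sqrt{HL},\sqrt{L/H})$.
Since $L/H\to\infty$, this quantity is bounded only if \eqref{thr} holds. $\blacksquare$

\end{document}
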